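# Short Proofs for Cooperative Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative graph neural networks (Co-GNNs) are message-passing architectures in which every node decides at random, in every layer, whether to listen and whether to broadcast. Finkelshtein, Huang, Bronstein and Ceylan state two guarantees for them. With high probability, a Co-GNN separates any two non-isomorphic graphs, and it approximates at one node any function of the features of distant nodes. Both of their proofs first give all nodes distinct identifiers using injective layers. In this work, we prove both guarantees without identifiers, injective layers, injective pooling or routing. For the first, it is enough to count the delivered messages and examine one coin flip. For the second, it is enough to flood the graph and divide by a known constant. The resulting networks are explicit, and their depth bounds are better.

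## 1. Introduction

Message-passing neural networks (MPNNs) compute node states by repeated aggregation over neighborhoods (Gilmer et al., 2017). They cannot separate graphs that the 1-dimensional Weisfeiler-Leman algorithm (1-WL) fails to separate (Xu et al., 2019; Morris et al., 2019), and they tend to lose information that travels far (Alon & Yahav, 2021). Finkelshtein et al. (2024) introduced Co-GNNs and gave one result for each limitation: an *expressiveness* result (their Proposition 5.1) and a *long-range* result (their Proposition 5.2).

**Motivation.** The original proofs share a lemma (their Lemma A.1) stating that random actions eventually give distinct states to all non-isolated nodes. The lemma relies on the existence of injective layers and treats every pair of nodes in turn. The expressiveness proof then assumes an injective pooling function. The long-range proof goes on to steer each feature along a shortest path, one edge at a time, while protecting the features already stored. We show that none of this is needed.

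**Approach.** We let the action network ignore its input, and use two constructions:

- **Counting.** Nodes act uniformly at random and record how many messages they receive. One node's decision to listen can change the total, so the totals of two graphs rarely agree in every layer.
- **Flooding.** Each source feature is placed in its own block of coordinates, and all nodes repeatedly add up their neighbors' states. The target receives a known positive multiple of each block.

**Contributions.**

- We prove the expressiveness result with sum pooling and $1+\lceil\log_{4/3}(1/\delta)\rceil$ layers, where $\delta$ is the failure probability (Section 5.1). The original depth grows with the number of nodes. Our proof uses no external result. It also covers pairs of edgeless graphs, to which the original lemma does not apply.
- We prove the long-range result with $r+4$ layers, where $r$ is the largest distance from a source to the target (Section 5.2). The original depth includes the *sum* of these distances and the layers that create identifiers. Our only external tool is the classical approximation theorem for perceptrons, which the original proof also uses.

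Complete proofs are in Appendix A.

## 2. Background

**Graph Neural Networks.** A graph $G=(V,E,X)$ is finite, simple and undirected, with a feature $x_w\in\mathbb R^d$ at each node $w$. Isomorphisms preserve edges and features, and $\mathcal N_w$ denotes the neighborhood of $w$. Starting from $h_w^{(0)}=x_w$, a SumGNN computes

$$
h_w^{(\ell+1)}=\operatorname{ReLU}\Big(W_s^{(\ell)}h_w^{(\ell)}+W_n^{(\ell)}\sum_{u\in\mathcal N_w}h_u^{(\ell)}+b^{(\ell)}\Big),\qquad 0\le \ell<L. \tag{1}
$$

Widths may vary between layers, and the output layer may omit the ReLU. A layer with $W_n^{(\ell)}=0$ is *node-wise*. Sum pooling gives the graph embedding $z_G^{(L)}=\sum_w h_w^{(L)}$.

Finkelshtein et al. allow arbitrary MPNNs as components, and (1) is a special case. We include biases because a ReLU network without them maps zero features to zero on every graph.

**Universal Approximation.** Let $K\subset\mathbb R^m$ be compact, let $f:\mathbb R^m\to\mathbb R^{d'}$ be continuous, and let $\epsilon>0$. Then some ReLU network $g$ with one hidden layer satisfies $|g-f|<\epsilon$ on $K$ (Leshno et al., 1993).

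## 3. Related Work

The only earlier proofs of the two results that we know are those of Finkelshtein et al. (2024). We keep their idea of repeating a separating event of constant probability over many layers. We also keep their use of one block per source, followed by a perceptron. Two other lines of work are relevant.

First, identifiers (Loukas, 2020), random features (Abboud et al., 2021; Sato et al., 2021) and node dropout (Papp et al., 2021) all take MPNNs beyond 1-WL. Qian et al. (2024) study the probability that two randomly rewired graphs get different embeddings, which is the notion of separation used here. They point out that random deletion can separate isomorphic graphs too. Nerem et al. (2026) study the more demanding notion of separation by a statistical test.

Second, Errica et al. (2020) use an indicator of a node's state to spread that state unchanged through a graph. Our selection step follows the same idea, but we select only once and then propagate linearly. Ribeiro et al. (2025) prove that nodes can listen selectively to distant nodes in a different cooperative model, based on sheaves.

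## 4. Cooperative Graph Neural Networks

A Co-GNN consists of an *action network* and an *environment network*. In each layer, the action network gives every node a distribution over four actions: STANDARD (listen and broadcast), LISTEN, BROADCAST and ISOLATE (neither). Given these distributions, the actions are sampled independently. As in the original analysis, two graphs are processed with independent samples.

Let $\lambda_w^{(\ell)},\beta_w^{(\ell)}\in\{0,1\}$ indicate whether $w$ listens and whether it broadcasts in layer $\ell$. The environment network applies (1) with the neighborhood sum replaced by

$$
\lambda_w^{(\ell)}\sum_{u\in\mathcal N_w}\beta_u^{(\ell)}h_u^{(\ell)}. \tag{2}
$$

We write Co-GNN$(\Sigma,\Sigma)$ when both networks are SumGNNs and the action distributions come from a softmax. We use two immediate facts.

- **(F1)** Any distribution $p$ with positive entries can be assigned to all nodes in all layers: take zero weights and output bias $\log p$.
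- **(F2)** A node-wise layer can output $\operatorname{ReLU}(x-a)$ and $\operatorname{ReLU}(a-x)$ for a fixed vector $a$. Their entries sum to $\|x-a\|_1$, so the next layer can use this distance as a linear input.

## 5. Model Properties

The two propositions below are numbered like the original statements that they imply.

### 5.1. Expressive Power

**Proposition 5.1.** *Suppose that $G_1$ and $G_2$ are not isomorphic, and let $0<\delta<1$. For every integer $L\ge 1+\log_{4/3}(1/\delta)$, some $L$-layer Co-GNN$(\Sigma,\Sigma)$ with sum pooling satisfies*

$$
\mathbb P\big(z_{G_1}^{(L)}\ne z_{G_2}^{(L)}\big)\ge 1-\delta .
$$

*The same network serves all pairs in which at least one graph has an edge.*

The embedding lists how many messages were delivered in each layer. If one endpoint of an edge broadcasts, this number depends on whether the other endpoint listens. Each layer therefore separates the graphs with probability at least $\frac12\cdot\frac12$. Different sums come from different multisets, so the conclusion also holds for any injective pooling function.

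Once there is an edge, neither our proof nor the original one uses non-isomorphism. The proposition compares sampled embeddings and does not give an isomorphism test.

### 5.2. Long-range Tasks

The original statement fixes a connected graph together with its feature matrix $X$, a target $v$ and sources $u_1,\dots,u_k$. It asks $v$ to output approximately $f(x_{u_1},\dots,x_{u_k})$. For a single $X$ this value is a constant, which a bias can output exactly. To show that features really are transmitted, we prove a stronger statement in which one network handles a whole set of inputs.

Call a nonempty bounded set $\mathcal X$ of feature matrices *tagged* if there is a set $J$ of feature coordinates such that:

1. for each node $w$, the *tag* $t_w=x_w|_J$ is the same for all $X\in\mathcal X$;
2. if $t_w=t_{u_i}$, then $x_w=x_{u_i}$ for all $X\in\mathcal X$.

Every singleton $\{X\}$ is tagged, by letting $J$ contain all coordinates. Thus **the original setting is covered with no extra assumption**, even when features repeat. In a second example, one coordinate marks each source with its own label, and all other entries vary freely in a bounded interval.

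**Proposition 5.2.** *Let $(V,E)$ be connected, let $v,u_1,\dots,u_k\in V$, and put $r=\max_i\operatorname{dist}(v,u_i)$. Let $\mathcal X$ be tagged and let $f:(\mathbb R^d)^k\to\mathbb R^{d'}$ be continuous. For all $\epsilon,\delta>0$, some Co-GNN$(\Sigma,\Sigma)$ with $L=r+4$ layers satisfies*

$$
\mathbb P\big(|h_v^{(L)}-f(x_{u_1},\dots,x_{u_k})|<\epsilon\big)\ge 1-\delta\qquad\text{for every }X\in\mathcal X .
$$

In our construction, block $i$ only ever contains multiples of one vector. It does not matter how many routes the messages take, since this only affects the multiple. As in the original proof, $\epsilon$ and $\delta$ are given before the network is built. The remark after our proof treats the opposite order.

Some condition on $\mathcal X$ is necessary. Take the path $u,v,u'$ with source $u$ and $f(x)=x$. The inputs $(0,0,1)$ and $(1,0,0)$ differ by a reflection that fixes $v$, so $h_v^{(L)}$ has the same distribution on both. No Co-GNN can then succeed on both inputs when $\epsilon,\delta<\frac12$.

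## 6. Summary and Outlook

Both guarantees for Co-GNNs follow from constant action distributions and linear message passing. Neither depends on the nodes adapting their actions to their states. A natural next step is to find tasks on which adaptive actions provably save width or depth.

## A. Proofs of Technical Results

### A.1. Proof of Proposition 5.1

*Proof.* By (F1), we can make the actions uniform. The bits $\lambda_w^{(\ell)}$ and $\beta_w^{(\ell)}$, over all layers and all nodes of both graphs, are then independent fair coins. Suppose first that one of the graphs, say $G_1$, has an edge $\{s,t\}$.

**Counting Messages.** Layer $0$ sets every state to the scalar $1$. Each later layer copies the state and appends the first coordinate of (2), which is the number of messages received. These maps are affine and their values are nonnegative, so they are SumGNN layers. For $G_i=(V_i,E_i,X_i)$, sum pooling gives

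$$
z_{G_i}^{(L)}=\big(|V_i|,N_i^{(1)},\dots,N_i^{(L-1)}\big),\qquad 
N_i^{(\ell)}=\sum_{w\in V_i}\lambda_w^{(\ell)}\sum_{u\in\mathcal N_w}\beta_u^{(\ell)} .
$$

**Flipping One Coin.** Fix $\ell\ge1$ and reveal all coins of layer $\ell$ except $\lambda_t^{(\ell)}$. With probability $\frac12$ we have $\beta_s^{(\ell)}=1$. In that case, the two values of $\lambda_t^{(\ell)}$ give different values of $N_1^{(\ell)}$ and the same value of $N_2^{(\ell)}$. Hence $\mathbb P(N_1^{(\ell)}\ne N_2^{(\ell)})\ge\frac14$. Different layers use different coins, so

$$
\mathbb P\big(z_{G_1}^{(L)}=z_{G_2}^{(L)}\big)\le(3/4)^{L-1}\le\delta .
$$

**Edgeless Graphs.** If neither graph has an edge, then by non-isomorphism some feature $a$ occurs a different number of times in $G_1$ and $G_2$. Choose $\rho>0$ such that $\|x-a\|_1\ge\rho$ for every other feature $x$ that occurs. Since $L\ge2$, by (F2) we can compute $\operatorname{ReLU}(1-\|x_w-a\|_1/\rho)$ in two node-wise layers and copy it in the rest. Sum pooling then counts the occurrences of $a$, so the embeddings always differ. $\square$

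### A.2. Proof of Proposition 5.2

*Proof.* We may assume $\delta<1$. By (F1), we can give STANDARD the probability $1-\delta/(|V|L)$. By the union bound, with probability at least $1-\delta$ every node takes this action in every layer. We work on this event.

**Selecting the Sources.** Choose $M>0$ such that all entries of all $X\in\mathcal X$ lie in $[-M,M]$. Choose $\rho>0$ such that distinct tags are at $\ell_1$-distance at least $\rho$, and let $\mathbf 1$ be the all-ones vector. The first layer outputs $x_w+M\mathbf 1\ge0$, together with the vectors from (F2) for the distances $\|t_w-t_{u_i}\|_1$. The second layer outputs $k$ blocks, of which block $i$ is

$$
\operatorname{ReLU}\Big(x_w+M\mathbf 1-\frac{2M}{\rho}\,\|t_w-t_{u_i}\|_1\,\mathbf 1\Big)=
\begin{cases}
x_{u_i}+M\mathbf 1, & t_w=t_{u_i},\\
0, & t_w\ne t_{u_i}.
\end{cases}
$$

**Flooding.** In each of the next $r$ layers, every node adds its neighbors' states to its own. All entries stay nonnegative, so the ReLU has no effect. Each layer thus multiplies the matrix of states by $I+A$, where $A$ is the adjacency matrix. Afterwards, block $i$ at $v$ equals

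$$
y_i=c_i\,(x_{u_i}+M\mathbf 1),\qquad c_i=\sum_{w:\,t_w=t_{u_i}}\big((I+A)^r\big)_{vw}.
$$

The number $c_i$ is the same for all $X\in\mathcal X$. Its terms are nonnegative, and the term $w=u_i$ is at least $1$ because $\operatorname{dist}(v,u_i)\le r$. Hence $c_i\ge1$ and $x_{u_i}=y_i/c_i-M\mathbf 1$.

**Reading Out.** Take a ReLU network $g$ with one hidden layer and $|g-f|<\epsilon$ on $[-M,M]^{kd}$. The last two layers apply $g$ node-wise, with the affine maps $y_i\mapsto y_i/c_i-M\mathbf 1$ absorbed into its hidden layer. Then $h_v^{(L)}=g(x_{u_1},\dots,x_{u_k})$, as required. $\square$

**Remark.** The wording of the original statement places the network before $\epsilon$ and $\delta$. The general definition of a Co-GNN admits any action distribution and any differentiable update, and the original statement assumes that $f$ is differentiable. We may therefore give STANDARD probability $1$ and take $g=f$ above. This one network outputs $f(x_{u_1},\dots,x_{u_k})$ exactly for every $X\in\mathcal X$, so the statement holds in that order as well.
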